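# A Mode Comparison Theorem for the Kernel Density Estimators of Length-Biased Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A density can be estimated from length-biased data by reweighting and then smoothing (Jones), or by smoothing and then reweighting (Bhattacharyya et al.). We show that, with the Gaussian kernel, the first estimate has no more modes than the second on every sample whose observations exceed twice the bandwidth. We then allow any smooth increasing sampling weight, and any symmetric log-concave kernel with two continuous, exponentially decaying derivatives. Counting modes away from zero, we determine when the inequality holds for all small bandwidths and all samples bounded away from zero. It holds exactly when the kernel is Gaussian and the weight is affine or exponential. If the second estimator divides by the smoothed weight, which changes nothing under length bias, it holds exactly when the kernel is Gaussian and the weight is a Laguerre–Pólya function. For the weight $y^a$, this means that $a$ is an integer.

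**Keywords:** Kernel estimator; Length-biased; Number of modes; Gaussian kernel; Laguerre–Pólya class.

## Introduction

Fibres, particles and survival times are often sampled with probability proportional to their size. Wicksell [17] met this effect in microscopy, and Cox [6] studied how to correct for it. An estimate of the population density is then often read for its modes, since several modes suggest several subpopulations.

There are two classical kernel estimators. Bhattacharyya et al. [3] smooth the data and then remove the bias, while Jones [12] takes these steps in the opposite order. Jones compared them through their asymptotic squared errors, and Borrajo et al. [5] developed the error expansions and bandwidth selection for his estimator. Asghari et al. [1] stated Berry-Esseen type bounds of essentially the same order for both, and saw the main difference in their behaviour near the origin. These results are asymptotic. Here we ask a question about a single sample: *does the order of smoothing and reweighting decide which estimate has more modes?*

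For unbiased data, Silverman [16] proved that the number of modes of a Gaussian kernel estimate does not increase with the bandwidth. Babaud et al. [2] characterized the Gaussian kernel by a property of this kind, and Hall et al. [10] described its failure for other kernels. Mammen et al. [13] and Geshkovski et al. [9] obtained asymptotics for the expected number of modes. We know of no earlier comparison of the modes of the two estimators for biased data.

We prove such a comparison for the Gaussian kernel. Among smooth increasing weights and regular log-concave kernels, we then find all pairs for which it persists, for small bandwidths and data away from zero. Several of the tools are classical. Identity (4) below is the one behind Tweedie's formula (see Efron [8]), and Lemma 1 is a Rolle argument of Hermite–Poulain type. The link between real zeros and the reduction of oscillation comes from Pólya and Schur [14] and Schoenberg [15]. Factoring an operator into first-order steps is the method of Hirschman and Widder [11].

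The next section gives the notation and assumptions. It is followed by the main theorems, a numerical example and a conclusion. The proofs are in the last section.

## Preliminaries

Let $f$ be a density on $(0,\infty)$ and let $w>0$ be a known weight. The observations $Y_1,\dots,Y_n$ have density $wf/\mu$, where $\mu=\int wf$. Length bias is the case $w(y)=y$. Put $Y_{(1)}=\min_jY_j$, $\hat\mu=n/\sum_j w(Y_j)^{-1}$ and $K_h(x)=K(x/h)/h$. The estimators of Jones and of Bhattacharyya et al. are, respectively,

$$\hat f_{n1}(y)=\frac{\hat\mu}{n}\sum_{j=1}^n\frac{K_h(y-Y_j)}{w(Y_j)},\qquad \hat f_{n2}(y)=\frac{\hat\mu}{n\,w(y)}\sum_{j=1}^nK_h(y-Y_j).$$

When $w$ is defined on the whole line, we also consider

$$\hat f_{n3}(y)=\frac{\hat\mu}{n\,w_h(y)}\sum_{j=1}^nK_h(y-Y_j),\qquad w_h=K_h*w.$$

Dividing by a smoothed weight is familiar from edge correction (Diggle [7]). For $w(y)=y$ and symmetric $K$ we have $w_h=w$. Thus $\hat f_{n2}$ and $\hat f_{n3}$ are two extensions of the same estimator for length-biased data.

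For $\varepsilon\ge0$, let $N_\varepsilon(u)$ be the number of modes of $u$ in $(\varepsilon,\infty)$, that is, the number of changes of sign of $u'$ from $+$ to $-$ there. For a nonconstant analytic function, modes are local maxima and antimodes are local minima.

Let $\mathcal L$ be the class of functions

$$w(y)=Cy^ke^{by}\prod_{j\ge1}(1+a_jy),\tag{1}$$

where $C>0$, $k\in\{0,1,\dots\}$, $b\ge0$, $a_j\ge0$ and $\sum a_j<\infty$. These are the Laguerre–Pólya functions that are positive and nondecreasing on $(0,\infty)$; see the proof of Lemma 4. A weight in $\mathcal L$ is always extended to the negative axis by (1).

The converse results use the following assumptions.

**A1.** $K$ is an even, log-concave, twice continuously differentiable density, and $K+|K'|+|K''|=O(e^{-c|x|})$ for some $c>0$.

**A2.** On $(0,\infty)$, $w$ is positive, nondecreasing, nonconstant and infinitely differentiable.

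**A3** (only for $\hat f_{n3}$). $w$ is extended measurably to $\mathbb R$ with $|w(y)|\le Ce^{C|y|}$. For small $h$, $w_h$ is positive and nondecreasing on $(0,\infty)$.

The Gaussian, logistic and triweight kernels satisfy A1. Given A1, A2 and the growth bound, A3 holds for the extension by zero. It also holds for power series with nonnegative coefficients, and so for $\mathcal L$.

## Results

### Main Theorems

**Theorem 1.** *Let $w(y)=y$ and let $K$ be the standard normal density. The following hold for every $h>0$ and every sample.*

i: *The graphs of $\hat f_{n1}$ and $\hat f_{n2}$ meet exactly at the critical points of $\hat f_{n1}$. If $s<t$ are consecutive critical points of $\hat f_{n1}$ and $t$ is a mode, then $\hat f_{n2}$ has a higher mode in $(s,t)$. If $t$ is an antimode, then $\hat f_{n2}$ has a lower antimode in $(s,t)$. In particular, $N_0(\hat f_{n1})\le N_0(\hat f_{n2})+1$.*

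ii: *If $Y_{(1)}>2h$, then*

$$N_0(\hat f_{n1})\le N_0(\hat f_{n2}).$$

*The constant 2 cannot be lowered.*

**Theorem 2.** *Let $w\in\mathcal L$ and let $K$ be the standard normal density. Suppose that $\varepsilon>0$ and*

$$Y_{(1)}>\varepsilon+h^2\,w'(\varepsilon)/w(\varepsilon).\tag{2}$$

*Let $t_1<\dots<t_{2p-1}$ be the alternating modes and antimodes of $\hat f_{n1}$. Then $\hat f_{n3}$ has alternating modes and antimodes $t_1'<\dots<t_{2p-1}'$ in $(\varepsilon,\infty)$ with*

$$\hat f_{n3}(t_j')\ge\hat f_{n1}(t_j)\ \ (j\text{ odd}),\qquad \hat f_{n3}(t_j')\le\hat f_{n1}(t_j)\ \ (j\text{ even}).\tag{3}$$

*In particular, $N_0(\hat f_{n1})\le N_\varepsilon(\hat f_{n3})$.*

For $w(y)=y^k$ with $k\ge1$, the choice $\varepsilon=h\sqrt k$ turns (2) into $Y_{(1)}>2h\sqrt k$.

**Theorem 3.** *Let $i\in\{2,3\}$. Assume A1 and A2, and also A3 if $i=3$. Suppose that one of the following holds:*

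(a) *$K$ is not a normal density;*

(b) *$i=2$, and $w$ is neither affine nor of the form $Ce^{by}$;*

(c) *$i=3$, and $w$ does not agree on $(0,\infty)$ with a member of $\mathcal L$.*

*Then there are $0<\alpha<\beta$ with the following property. Let $m\ge1$ and $0<\varepsilon<\alpha$. For every sufficiently small $h$, and then every sufficiently large $n$,*

$$N_\varepsilon(\hat f_{n1})\ge N_\varepsilon(\hat f_{ni})+m$$

*on a nonempty open set of samples in $(\alpha,\beta)^n$. In case (a) one can also arrange that $N_\varepsilon(\hat f_{ni})=1$.*

Write $\hat f_{n1}\preceq\hat f_{ni}$ if, whenever $0<\varepsilon<\gamma$, there is $h_0>0$ such that $N_\varepsilon(\hat f_{n1})\le N_\varepsilon(\hat f_{ni})$ for all $h<h_0$ and all samples, of any size, in $[\gamma,\infty)$.

**Corollary 1.** *Assume A1 and A2.*

i: *$\hat f_{n1}\preceq\hat f_{n2}$ if and only if $K$ is normal and $w$ is affine or exponential.*

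ii: *Under A3, $\hat f_{n1}\preceq\hat f_{n3}$ if and only if $K$ is normal and $w\in\mathcal L$.*

The last theorem shows that the two counts in Theorem 1(ii) obey no further restriction.

**Theorem 4.** *In the setting of Theorem 1, let $1\le k_1\le k_2$ be integers. There are a bandwidth and a sample with $Y_{(1)}>2h$, $N_0(\hat f_{n1})=k_1$ and $N_0(\hat f_{n2})=k_2$.*

**Remark 1.** Assumption H of [1] says that the population has no mass below some $\gamma>0$. Under it, the inequality of Theorem 1(ii) holds almost surely for all $n$ and all $h<\gamma/2$ at once, so the common bandwidth may depend on the data. The theorem also orders Silverman's critical bandwidths, defined as the infimum of the $h$ that give at most $k$ modes. That of $\hat f_{n1}$ is no larger than that of $\hat f_{n2}$ whenever the latter is below $Y_{(1)}/2$.

**Remark 2.** Area bias and volume bias belong to $\mathcal L$. Noninteger powers and bounded nonconstant weights do not. If discs of radius $y$ are sampled when they meet a convex planar window of area $A$ and perimeter $L$, the weight is $A+Ly+\pi y^2$. It belongs to $\mathcal L$ by the isoperimetric inequality $L^2\ge4\pi A$. If balls in space are sampled when they meet a flat unit disc, the weight is $2\pi y+\pi^2y^2+\frac43\pi y^3$. It has nonreal zeros because $\pi^2<32/3$, so Theorem 3 applies.

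### Numerical example

The simulation in [1] uses the Epanechnikov kernel $K(x)=\frac34(1-x^2)I(|x|\le1)$, which is not smooth enough for A1. For this kernel two observations already reverse the inequality.

Take $w(y)=y$, $h=1$, $Y_1=3$ and $Y_2=4.1$. On each interval in Table 1, $\hat f_{n1}$ is a concave quadratic, and $\hat f_{n2}$ has the form $c_0-c_1y-c_2/y$ with $c_1,c_2>0$. Both derivatives jump upwards at the endpoints, so no endpoint is a mode. On the last interval $\hat f_{n2}$ is proportional to $8.2-y-15.81/y$, which decreases because $15.81<4^2$.

**Table 1.** Exact locations of the modes

| Interval | $\hat f_{n1}$ | $\hat f_{n2}$ |
|---|---|---|
| $(2,\,3.1)$ | $3$ | $\sqrt8$ |
| $(3.1,\,4)$ | $246/71$ | $\sqrt{11.905}$ |
| $(4,\,5.1)$ | $4.1$ | none |

## Conclusion

Under length bias, with the Gaussian kernel and $Y_{(1)}>2h$, every mode of the Jones estimate is matched by a higher mode of the estimate of Bhattacharyya et al. The latter can have any number of further modes. Under A1–A3, the ordering of mode counts requires the Gaussian kernel. It extends to all of $\mathcal L$, and no further, when the divisor is the smoothed weight. These results compare shapes at a common bandwidth. They do not say which estimate is closer to $f$, or how often the reversals of Theorem 3 occur for a given population.

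## Proofs

Lemmas are stated where they are first needed.

**Lemma 1.** *Let $u$ and $\rho>0$ be real analytic on $(0,\infty)$, and put $v=u+\rho u'$. Let $0<s<t$, where $t$ is a mode of $u$ and $u'>0$ on $(s,t)$. If $u'(s)=0$ or $v'(s)>0$, then $v$ has a mode in $(s,t)$ at which it exceeds $u(t)$.*

**Proof.** We have $v(t)=u(t)$. By analyticity, $u'$ is decreasing just to the left of $t$. Hence, for $y<t$ close to $t$,

$$v(y)-u(t)=\rho(y)u'(y)-\int_y^tu'\ge\{\rho(y)-(t-y)\}u'(y)>0.$$

So the maximum of $v$ on $[s,t]$ exceeds $u(t)$ and is not attained at $t$. It is not attained at $s$, because either $v(s)=u(s)<u(t)$ or $v'(s)>0$. □

Applying the lemma to $-u$ gives the corresponding statement for antimodes.

**Proof of Theorem 1.** The Gaussian kernel satisfies

$$tK_h(y-t)=(y+h^2\partial_y)K_h(y-t).\tag{4}$$

Put $t=Y_j$, multiply by $\hat\mu/(nyY_j)$ and sum over $j$. This gives

$$\hat f_{n2}(y)=\hat f_{n1}(y)+\frac{h^2}{y}\hat f_{n1}'(y).\tag{5}$$

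The critical points of $\hat f_{n1}$ lie in the range of the sample, so they are finite in number. Every mode, except possibly the first, is preceded by a critical point. Part (i) now follows from (5) and Lemma 1.

Let $\bar Y(y)$ be the mean of the $Y_j$ with weights proportional to $K_h(y-Y_j)$. Then

$$(\log\hat f_{n2})'(y)=\frac{y(\bar Y(y)-y)-h^2}{h^2y}.\tag{6}$$

If $Y_{(1)}>2h$, this is positive at $y=h$. When the first mode of $\hat f_{n1}$ has no preceding critical point, Lemma 1 therefore applies to it with $s=h$. This proves the inequality in (ii). For a single observation $Y_1\le2h$, (6) is never positive, so $\hat f_{n2}$ has no mode while $\hat f_{n1}$ has one. □

**Proof of Theorem 2.** Let $q$ be a finite product of polynomials of degree one with nonnegative coefficients. Define

$$A_q(y)=\frac{\hat\mu}{n}\sum_j\frac{q(Y_j)}{w(Y_j)}K_h(y-Y_j),\qquad q_h=K_h*q,\qquad f_q=\frac{A_q}{q_h}.$$

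For $q=1$ we have $f_q=\hat f_{n1}$. If $L$ is one more such factor, (4) gives

$$A_{Lq}=LA_q+h^2L'A_q',\qquad (Lq)_h=Lq_h+h^2L'q_h'.$$

By induction, $q_h$ is a nonzero polynomial with nonnegative coefficients. Hence $(Lq)_h\ge Lq_h>0$ on $(0,\infty)$. Substituting $A_q=f_qq_h$ gives

$$f_{Lq}=f_q+\frac{h^2L'q_h}{(Lq)_h}\,f_q'.\tag{7}$$

Also, for $q=L_1\cdots L_r$,

$$q_h'=\sum_jL_j'\,(q/L_j)_h\le q_h\sum_j\frac{L_j'}{L_j}=q_h\,\frac{q'}{q}\quad\text{on }(0,\infty).\tag{8}$$

With the parameters of (1), let $q_M=y^k(1+by/M)^M\prod_{j\le M}(1+a_jy)$, omitting constant factors. Every partial product $q$ of $q_M$ satisfies $q'/q\le w'/w$ on $(0,\infty)$. By (8) and (2),

$$(\log f_q)'(\varepsilon)\ge\frac{Y_{(1)}-\varepsilon}{h^2}-\frac{w'(\varepsilon)}{w(\varepsilon)}>0.\tag{9}$$

Start from $t_1,\dots,t_{2p-1}$ and introduce the factors of $q_M$ one at a time. At each step, apply Lemma 1 and (7) to each of the current $2p-1$ points $t$. Take for $s$ the preceding critical point of $f_q$ in $[\varepsilon,t)$. If there is none, which can happen only for the first mode, take $s=\varepsilon$ and use (9) for $Lq$. The intervals $(s,t)$ are disjoint, so the order of the points is preserved. We obtain $2p-1$ ordered points in $(\varepsilon,t_{2p-1}]$ at which $f_{q_M}$ satisfies the inequalities (3).

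Now $Cq_M\to w$ pointwise on $\mathbb R$, and $|Cq_M(y)|\le w(|y|)$, which grows at most exponentially. By dominated convergence, $f_{q_M}\to\hat f_{n3}$ locally uniformly on $(0,\infty)$, together with the first derivatives. In particular $\hat f_{n3}'(\varepsilon)>0$, by (9).

Along a subsequence, the points converge to $\varepsilon\le x_1\le\dots\le x_{2p-1}$, at which $\hat f_{n3}$ satisfies (3). These limits are distinct, since each mode of $\hat f_{n1}$ is strictly higher than the adjacent antimodes. Put $x_0=\varepsilon$ and $x_{2p}=\infty$, and note that $\hat f_{n3}$ vanishes at infinity. For odd $j$, let $t_j'$ maximize $\hat f_{n3}$ between $x_{j-1}$ and $x_{j+1}$. For even $j$, let $t_j'$ minimize it on $[t_{j-1}',t_{j+1}']$, an interval that contains $x_j$. All these extrema are interior, and they satisfy (3). □

For the converse we first construct populations and then pass to samples. Fix $0<\varepsilon<\alpha<\beta$ and a small $\delta>0$, and put $J=[\alpha+\delta,\beta-\delta]$. Call a family $\varphi$ of smooth positive functions on $[\alpha,\beta]$, indexed by small $h$, *admissible* if:

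- $\varphi$ and $\varphi'$ are bounded uniformly in $h$;
- for some fixed $c>0$, $\varphi'\ge c$ on $[\alpha,\alpha+2\delta]$ and $\varphi'\le-c$ on $[\beta-2\delta,\beta]$.

Define

$$u_i(y)=\frac1{d_i(y)}\int_\alpha^\beta K_h(y-t)v_i(t)\varphi(t)\,dt,$$

where $(v_1,d_1)=(1,1)$, $(v_2,d_2)=(w,w)$ and $(v_3,d_3)=(w,w_h)$. The index 3 is used only under A3.

By A1, the contribution to these convolutions from points at a fixed distance from $y$ is smaller than every power of $h$, as are its first two derivatives. We write $O(h^\infty)$ for such terms. In particular, $w_h=w+O(h^2)$ on compact subsets of $(0,\infty)$, with two derivatives. For the Gaussian kernel this holds with all derivatives.

**Lemma 2.** *Assume A1 and A2, let $\varphi$ be admissible, and fix positive integers $k_i$. For small $h$, and then for all large $n$, there is a nonempty open set of samples in $(\alpha,\beta)^n$ on which the following hold for each $i$.*

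i: *If $u_i'$ changes sign from $+$ to $-$ at least $k_i$ times in $J$, then $N_\varepsilon(\hat f_{ni})\ge k_i$.*

ii: *If $u_i'$ has exactly $2k_i-1$ zeros in $J$, all simple, then $N_\varepsilon(\hat f_{ni})=k_i$.*

**Proof.** Choose $x_*>0$ with $K(x_*)>0>K'(x_*)$. By log-concavity, there is $c_0>0$ such that $K'\ge c_0K$ on $(-\infty,-x_*]$. Since $d_i'/d_i$ is bounded on $[\varepsilon,\alpha]$, for small $h$ every sample in $[\alpha,\beta]$ satisfies $\hat f_{ni}'\ge0$ on $[\varepsilon,\alpha-x_*h]$. It also satisfies $\hat f_{ni}'\le0$ on $[\beta,\infty)$, where the kernels are nonincreasing and $d_i$ is nondecreasing.

Integration by parts gives

$$\begin{aligned}d_i(y)u_i'(y)={}&(v_i\varphi)(\alpha)K_h(y-\alpha)-(v_i\varphi)(\beta)K_h(y-\beta)\\&+\int_\alpha^\beta K_h(y-t)v_i(t)\Big[\varphi'(t)+\Big(\frac{v_i'(t)}{v_i(t)}-\frac{d_i'(y)}{d_i(y)}\Big)\varphi(t)\Big]dt.\end{aligned}\tag{10}$$

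Let $y\in[\alpha-x_*h,\alpha+\delta]$. The first term is nonnegative and the second is $O(h^\infty)$. The difference of logarithmic derivatives is $O(|t-y|+h^2)$, so it contributes $O(h)$. The term with $\varphi'$ is at least $c\,v_i(\alpha)\int_{x_*}^{\delta/h}K-O(h^\infty)$. Hence $u_i'>0$ on this interval for small $h$. In the same way, $u_i'<0$ on $[\beta-\delta,\beta]$.

Fix such an $h$. Take samples in $(\alpha,\beta)$ whose empirical distributions converge weakly to the density proportional to $w\varphi$, for example its quantiles. As $K''$ is continuous, $\hat f_{ni}$ converges in $C^2[\alpha-x_*h,\beta]$ to a positive multiple of $u_i$. Strict signs and simple zeros of the derivative are stable under small $C^2$ perturbations. Both claims therefore hold for large $n$, and they persist when the observations are moved slightly. □

For $y_0>0$, define an operator on polynomials by

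$$T_{y_0}P=\sum_{j\ge0}\frac{w^{(j)}(y_0)}{j!\,w(y_0)}P^{(j)}.$$

The next lemma shows that this operator governs the modes in a window of width $h^2$.

**Lemma 3.** *Let $K$ be standard normal, assume A2 and A3, and let $\alpha<y_0<\beta$. Let $P$ be a real polynomial of odd degree $\nu$ with leading coefficient $-1$. Suppose that $P$ has $2k_1-1$ real zeros, that $T_{y_0}P$ has $2k_3-1$ real zeros, and that all of these are simple. Then, for small $h$ and then all large $n$, we have $N_\varepsilon(\hat f_{n1})=k_1$ and $N_\varepsilon(\hat f_{n3})=k_3$ on a nonempty open set of samples in $(\alpha,\beta)^n$.*

**Proof.** Choose $\delta$ with $\alpha+2\delta<y_0<\beta-2\delta$, and put $z=(y-y_0)/h^2$. Define polynomials $U$ and $\varphi$ by

$$U(y_0)=A,\qquad U'(y)=h^{2\nu}P(z),\qquad \varphi=\sum_{j\ge0}\frac{(-h^2/2)^j}{j!}U^{(2j)}.$$

As $h\to0$, both $U$ and $\varphi$ converge coefficientwise to $A-(y-y_0)^{\nu+1}/(\nu+1)$. So $\varphi$ is admissible when the constant $A$ is large.

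Let $H_j$ be the monic Hermite polynomials for $K$. Then

$$\varphi(y+hx)=\sum_j\frac{h^jU^{(j)}(y)}{j!}H_j(x),\qquad \int w(y+hx)H_j(x)K(x)\,dx=h^jw_h^{(j)}(y).$$

Extend the integrals that define $u_1$ and $u_3$ to $\mathbb R$. We obtain, on $J$ and with two derivatives,

$$u_1=U+O(h^\infty),\qquad u_3=\sum_{j=0}^{\nu+1}h^{2j}c_jU^{(j)}+O(h^\infty),\qquad c_j=\frac{w_h^{(j)}}{j!\,w_h}.$$

Here $c_0=1$, and $c_j\to w^{(j)}/(j!\,w)$ on $J$ with all derivatives. Therefore

$$h^{-2\nu}u_3'(y)=\sum_{j\ge0}c_j(y)P^{(j)}(z)+h^2\sum_{j\ge1}c_j'(y)P^{(j-1)}(z)+O(h^\infty).$$

For $|z|\ge1$ the right side is $-z^\nu(1+O(h^2))+O(|z|^{\nu-1})$, uniformly in $y\in J$. So for small $h$ it has no zeros outside a fixed bounded range of $z$. On bounded ranges it converges to $T_{y_0}P$ in $C^1$, as a function of $z$. Thus $u_3'$ has exactly $2k_3-1$ zeros in $J$, all simple. Likewise $u_1'$ has exactly $2k_1-1$, all simple. Lemma 2 completes the proof. □

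**Lemma 4.** *Assume A2, and suppose that $w$ does not agree on $(0,\infty)$ with a member of $\mathcal L$. Then there is $y_0>0$ such that, for every $m$, some $P$ satisfies the conditions of Lemma 3 with $k_1\ge k_3+m$.*

**Proof.** We use two classical theorems.

*Pólya and Schur [14].* Let $\gamma_j$ be real with $\gamma_0=1$, and suppose that $\sum_j\binom rj\gamma_jx^{r-j}$ has only real zeros for every $r$. Then $\sum\gamma_jx^j/j!$ is an entire function of the Laguerre–Pólya class. This class is invariant under real translations, and its members have the form

$$Cx^ke^{bx-ax^2}\prod_j(1+a_jx)e^{-a_jx},\tag{11}$$

with real parameters, $k\in\{0,1,\dots\}$, $a\ge0$ and $\sum a_j^2<\infty$.

*Pringsheim's theorem, proved by Boas [4].* An infinitely differentiable function on an interval is analytic if the radii of convergence of its Taylor series are bounded below by a positive constant.

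Suppose that $T_{y_0}x^r$ has only real zeros for all $y_0>0$ and all $r$. The first theorem, with $\gamma_j=w^{(j)}(y_0)/w(y_0)$, shows that every Taylor series of $w$ is a Laguerre–Pólya function. By the second, $w$ is analytic, so it has the form (11) on $(0,\infty)$. Positivity gives $C>0$ and $a_j\ge0$. Monotonicity gives

$$0\le\frac{w'(y)}{w(y)}=\frac ky+b-2ay-\sum_j\frac{a_j^2y}{1+a_jy}.$$

Letting $y\to\infty$, we find $a=0$ and $\sum a_j\le b$. So $w$ has the form (1), a contradiction.

Hence there are $y_0$ and $r$ such that, with $T=T_{y_0}$, the polynomial $Tx^r$ has a conjugate pair of nonreal zeros. Put

$$P_M(x)=-(x+M)^\theta\prod_{j=1}^m(x-jM)^r,$$

where $\theta\in\{0,1\}$ makes the degree $\nu$ odd. For each $j\le m$, a suitable multiple of $P_M(jM+x)$ converges coefficientwise to $x^r$ as $M\to\infty$. The operator $T$ commutes with translations and is continuous on polynomials of degree at most $\nu$. By Hurwitz's theorem, $TP_M$ has at least $2m$ nonreal zeros for large $M$.

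This property survives small perturbations. Move the zeros of $P_M$ slightly, so that they are real and distinct. Since $T1=1$, we can then add a small constant so that the zeros of the image under $T$ are also simple. The resulting $P$ has $2k_1-1=\nu$ and $2k_3-1\le\nu-2m$. □

**Proof of Theorem 3.** Write $\ell=w'/w$. In each case, $\delta$ is small enough that the points and supports chosen below lie in $(\alpha+2\delta,\beta-2\delta)$.

*Case (a).* Let $\hat K(t)=\int K(x)\cos(tx)\,dx$, let $t_0\le\infty$ be its first positive zero, and put $r=\hat K'/\hat K$ on $[0,t_0)$. Suppose that $r(2\omega)=2r(\omega)$ for all $0<\omega<t_0/2$. Repeated halving gives $r(t)=\hat K''(0)t$, so $\hat K(t)=\exp(\hat K''(0)t^2/2)$ on $[0,t_0)$. Then $t_0=\infty$ and $K$ is normal, contrary to (a). We may therefore fix $\omega<t_0/2$ with $r(2\omega)\ne2r(\omega)$.

For $\tau=\pm1$, put

$$S(z)=-(1-\cos\omega z)(2+\tau\sin\omega z).$$

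This function is nonpositive and vanishes exactly on $(2\pi/\omega)\mathbb Z$. Its frequencies are $0$, $\omega$ and $2\omega$, so $S=K*\sigma$ for a trigonometric polynomial $\sigma$ with the same frequencies. Let $R(z)=\int xK(x)\sigma(z-x)\,dx$. The odd part of $S$ is $-\tau(\sin\omega z-\frac12\sin2\omega z)$, which gives

$$R(0)=-\tau\{r(\omega)-\tfrac12r(2\omega)\}.$$

Choose $\tau$ so that $R(0)>0$.

Take $y_0$ with $\ell(y_0)>0$, and take $0<\alpha<y_1<y_0<\beta$. Let $\chi\ge0$ be smooth, equal to 1 near $y_0$, and compactly supported in $(y_1,\beta)$. Put $\lambda=\ell(y_0)R(0)/2$ and $B(t)=(y_1-t)(t-y_0)^2$. Define $\varphi$ by

$$\varphi'(t)=B(t)+\chi(t)\{\sigma((t-y_0)/h)+\lambda h\},$$

with $\varphi(\alpha)$ a large constant. This family is admissible.

Substitute $t=y-hx$ in (10). For $y\in J$ and $t\in[\alpha,\beta]$,

$$\frac{w(t)}{d_i(y)}=1-hx\ell(y)+O(h^2(1+x^2)),\qquad \ell(t)-\frac{d_i'(y)}{d_i(y)}=-hx\ell'(y)+O(h^2(1+x^2)).$$

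Also $\varphi(t)=\varphi(y)+O(h|x|)$. Since $K$ is even, it follows that

$$u_i'(y)=\int K(x)\{1-hx\ell(y)\}\varphi'(y-hx)\,dx+O(h^2),\tag{12}$$

where the integral is over $y-hx\in[\alpha,\beta]$. The same formula holds for $u_1'$ with $\ell$ replaced by 0. Put $z=(y-y_0)/h$. On a small fixed neighbourhood $V$ of $y_0$ we obtain

$$u_1'=B(y)+S(z)+\lambda h+O(h^2),$$

$$u_i'=B(y)+S(z)+h\{\lambda-\ell(y)R(z)\}+O(h^2).$$

For bounded $z$ we have $B(y)=O(h^2)$. So for each fixed integer $j$ and small $h$, $u_1'$ is positive at $z=2j\pi/\omega$ and negative at $z=(2j+1)\pi/\omega$. It therefore changes sign from $+$ to $-$ at least $m+1$ times.

By periodicity, we can shrink $V$ and choose $\eta>0$ so that $\ell(y)R(z)\ge3\lambda/2$ whenever $y\in V$ and $S(z)>-\eta$. At such points $u_i'\le-\lambda h/2+O(h^2)$, because $B\le0$ on $V$. At the other points of $V$, $u_i'\le-\eta+O(h)$. So $u_i'<0$ on $V$.

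On $J\setminus V$, (12) gives $u_i'=B(y)+\chi(y)S(z)+O(h)$. This has the sign of $B$ outside a small fixed neighbourhood of $y_1$. Near $y_1$ the function $\varphi$ does not depend on $h$, we have $u_i\to\varphi$ in $C^2$, and $B'(y_1)<0$. Thus $u_i'$ has exactly one zero in $J$, and it is simple. Lemma 2 gives $N_\varepsilon(\hat f_{ni})=1$ and $N_\varepsilon(\hat f_{n1})\ge m+1$.

In the remaining cases we may assume that $K$ is normal and, after rescaling $h$, standard normal.

*Case (c).* Apply Lemma 4, and then Lemma 3 with any $0<\alpha<y_0<\beta$.

*Case (b).* Suppose first that $w''/w$ is a constant $\kappa$. Positivity on $(0,\infty)$ excludes $\kappa<0$, and $\kappa=0$ would make $w$ affine. So $w=C_1e^{\sqrt\kappa y}+C_2e^{-\sqrt\kappa y}$ with $C_1C_2\ne0$. This entire function has nonreal zeros, so it is not in $\mathcal L$. Extend $w$ to $\mathbb R$ by the same formula. Then $w_h=e^{\kappa h^2/2}w$, so A3 holds and $\hat f_{n2}$ is a constant multiple of $\hat f_{n3}$. Case (c) applies.

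Otherwise, choose $y_0$ with $(w''/w)'(y_0)\ne0$. Choose $y_1>0$ such that $y_1-y_0$ has the same sign as this derivative, and let $(\alpha,\beta)$ contain both points. Put $B(t)=(y_1-t)(t-y_0)^4$, and let $\varphi_0$ be a primitive of $B$ that is positive on $[\alpha,\beta]$. The family

$$\varphi(t)=\varphi_0(t)+h^4\sin((t-y_0)/h)$$

is admissible. With $z=(y-y_0)/h$, Taylor expansion gives on $J$

$$u_1'=B+\tfrac12h^2B''+h^3e^{-1/2}\cos z+O(h^4),$$

$$u_2'=B+h^2\psi+O(h^3),\qquad \psi=\Big(\frac{(w\varphi_0)''}{2w}\Big)'.$$

For bounded $z$, both $B$ and $h^2B''$ are $O(h^4)$. So for small $h$, $u_1'$ changes sign from $+$ to $-$ at least $m+1$ times.

The first three derivatives of $\varphi_0$ vanish at $y_0$, so $\psi(y_0)=\frac12\varphi_0(y_0)(w''/w)'(y_0)\ne0$. By the choice of $y_1$, we have $B\psi\ge0$ near $y_0$. Hence $u_2'$ has no zero in a fixed neighbourhood of $y_0$ for small $h$. Since $u_2\to\varphi_0$ in $C^2(J)$, the only zero of $u_2'$ in $J$ is a simple one near $y_1$. Lemma 2 completes the proof. □

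**Proof of Corollary 1.** Necessity follows from Theorem 3 with $\gamma=\alpha$. For sufficiency, rescale so that $K$ is standard normal. If $Y_{(1)}\ge\gamma>\varepsilon$, then (2) holds for all $h$ below a threshold that does not depend on the sample. Theorem 2 then gives (ii). An affine or exponential weight satisfying A2 lies in $\mathcal L$, and its $w_h$ is a constant multiple of $w$. This gives (i). □

**Proof of Theorem 4.** Take $y_0=1$, $[\alpha,\beta]=[1/2,2]$ and $\varepsilon=1/4$. Here $\hat f_{n3}=\hat f_{n2}$ and $T_1P=P+P'$. Let

$$P_\eta(x)=-\prod_{j=1}^{2k_1-1}(x+j)\prod_{j=1}^{k_2-k_1}\{(x-j)^2+\eta\}.$$

The polynomial $P_0$ has degree $2k_2-1$ and $k_1+k_2-1$ distinct zeros. The equation $P_0'/P_0=-1$ has a solution between any two consecutive zeros, and one to the left of them all. The $k_2-k_1$ double zeros of $P_0$ are also zeros of $P_0+P_0'$. So $P_0+P_0'$ has $2k_2-1$ distinct real zeros.

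The same is true of $P_\eta+P_\eta'$ for small $\eta>0$, while $P_\eta$ then has exactly $2k_1-1$ real zeros, all simple. Lemma 3 gives a bandwidth $h<1/4$ and a sample in $(1/2,2)$ with $N_\varepsilon(\hat f_{n1})=k_1$ and $N_\varepsilon(\hat f_{n2})=k_2$.

It remains to exclude modes in $(0,\varepsilon]$. There $\hat f_{n1}$ is increasing. In (6), $\bar Y\ge Y_{(1)}$, and $\bar Y'\ge0$ because $h^2\bar Y'$ is a weighted variance. So the numerator of (6) is strictly increasing on $(0,Y_{(1)}/2)$, which contains $(0,\varepsilon]$. Hence $\hat f_{n2}$ has no mode there either. □
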